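# TargetSync: A Tight Speed Limit for Linear Optimizers under Per-stage Synchronization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heterogeneity-aware pipeline-parallel systems such as SDPipe let each stage of a model average with a different group of replicas. We show that this freedom conflicts with acceleration. Consider a smooth, strongly convex loss with condition number $\kappa$, and any linear time-invariant optimizer with finite memory. If a linear synchronization rule moves the parameters a fraction $\theta$ of the way to the group mean, then a convergence rate valid for all schedules and cluster sizes needs $\Omega(\theta\kappa)$ steps per constant-factor gain. This is tight for every $\theta\in[1/(1+\sqrt\kappa),1]$. Ordinary averaging therefore needs order $\kappa$ steps, although $\sqrt\kappa$ suffice when all stages use the same groups. With stragglers, every such optimizer that halves its peak error in a small constant times $\kappa$ steps can diverge under ordinary averaging, even on three pipelines whose sync-graphs stay connected.

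We then present TargetSync, which averages only the auxiliary sequence of Nesterov's method. Assuming a common data distribution and gradients without staleness, it keeps the accelerated rate on every sample-independent schedule with bounded pauses, connected or not. It also achieves linear speedup over long enough runs when the groups mix, without knowing the mixing time.

## 1 INTRODUCTION

Large models are often trained on a mesh of workers. The layers are split into $M$ *stages*, and the resulting pipeline is replicated $N$ times. An All-Reduce across the replicas runs at the pace of the slowest one. SDPipe, by Miao et al. [1], avoids this barrier with a central scheduler that groups, separately for each stage, the workers that happen to be ready. A pipeline may thus average its first stage with one partner and its second stage with another.

Miao et al. analyze this design for plain SGD, assuming that each stage's recent groups form a connected *sync-graph*. Practical optimizers also carry momentum. This raises a basic question: *does an optimizer keep its speed when its stages are synchronized separately?*

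Our key insight is that the answer depends on the quantity that certifies progress. Gradient descent reduces the squared distance to the optimum. This distance is a sum over stages, so per-stage averaging cannot increase its total over the replicas. Accelerated methods also rely on the loss, which couples the stages. Averaging whole models cannot increase the total of a convex loss, but averaging a single stage can. Momentum then converts the added loss into a large displacement.

In this paper, we show that no linear time-invariant optimizer escapes this effect. We assign each linear synchronization rule a *strength* $\theta$, which equals one for ordinary averaging. For $1/(1+\sqrt\kappa)\le\theta\le1$, the best convergence time that holds uniformly over schedules, cluster sizes and starting points is

$$\Theta(1+\theta\kappa)$$

steps per constant-factor gain (Theorem 1). The lower bound uses one loss with three parameters, exact gradients and no stragglers. With stragglers, every such optimizer that is sufficiently faster than gradient descent can diverge under parameter averaging. This happens from a common starting point and under sync-graph connectivity with a finite window (Theorem 2).

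An accelerated method must therefore move its parameters only slightly at each synchronization. We show that it can still benefit from the full mixing speed of the groups. **TargetSync** fully averages the point toward which Nesterov's iterate is heading, and lets the parameters follow. Suppose all pipelines sample one distribution and step at the same pace, and the groups do not depend on the samples. After $K$ steps, the expected excess loss is at most

$$2F_0\,e^{-K/\sqrt\kappa}+\tilde O\Big(\frac{\sigma^2}{\mu K}\Big)\min\Big\{1,\ \frac1N+\frac{\kappa\tau^2}{K^2}\Big\}.\tag{1}$$

Here $F_0$ is the initial excess loss, $\mu$ the strong convexity constant, $\sigma^2$ the gradient variance, and $\tau\le\infty$ the mixing time of the groups. The algorithm does not know $\tau$. Theorem 3 also covers stragglers.

The results are theoretical and concern smooth, strongly convex losses with gradients that are not stale. The lower bounds do not cover nonlinear or time-varying optimizers, such as Adam or restarted methods.

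## 2 BACKGROUND & RELATED WORK

### 2.1 Per-stage Synchronization

Besides SDPipe, several schemes synchronize parts of a model separately. Partial model averaging [2], Streaming DiLoCo [3] and Decoupled DiLoCo [4] do so at different times. Mosaic Learning [5] gives each fragment its own gossip matrix and studies the effect on quadratic losses. We know of no earlier lower bound separating per-stage from whole-model averaging for all linear time-invariant local optimizers.

### 2.2 Accelerated Distributed Training

**Periodic Averaging.** Yu et al. [6] analyze momentum SGD with both parameters and momentum averaged. The closest result to (1) is FedAc-I [7], which All-Reduces two whole-model vectors every $\tau$ steps. Its noise term is $\tilde O\big(\frac{\sigma^2}{\mu K}(\frac1N+\frac{\kappa\tau^2}{K^2})\big)$. It is tuned with knowledge of $\tau$, and its initial error decays as $\exp(-\max\{K/\kappa,\,K/\sqrt{\kappa\tau}\})$. Bound (1) keeps that noise term, removes $\tau$ from the exponent and the tuning, and allows changing per-stage groups.

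We do not claim that our dependence on $\tau$ is optimal. With a known periodic All-Reduce, FedAc-II [7] and accelerated mini-batch SGD [8] can have smaller noise terms.

**Gossip.** DAT-SGD [9] gossips both an iterate and a slowly moving query point. Kluger et al. [10] build on accelerated gossip. Both use a given gossip matrix for the whole model.

**Ingredients of TargetSync.** The local step and its potential are Nesterov's [11]. Auslender and Teboulle [12] project only an auxiliary sequence, and distributed dual averaging [13] mixes only a dual variable. Our noise analysis combines perturbed iterates [14] with the device of looking back one mixing time [15].

### 2.3 Limits of Acceleration

Accelerated methods accumulate oracle errors [16] and are sensitive to their starting point [7, 17]. Our optimizer class is the one studied in robust control [18]. Within it, Lessard and Seiler [19] show that no method certifies a better rate than gradient descent when gradients are merely sector-bounded. Our loss is convex and our gradients are exact, so a single pipeline can accelerate. The obstruction comes from synchronization alone. Lemma 1 is related to the integral constraints that force overshoot in feedback control [20].

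## 3 THE COST OF PER-STAGE AVERAGING

### 3.1 Training Framework

The loss $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$. We place its minimizer at $0$ and write $F=f-f(0)$. The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$. The coordinates are partitioned into $M$ stages, and worker $(j,i)$ holds stage $j$ of pipeline $i$.

**Schedules.** In each *tick* $t=0,1,\dots$, every pipeline in an active set $\mathcal A_t$ computes a gradient at its current parameters and takes one optimizer step. This models a pipeline that flushes between updates. Each stage then forms disjoint groups of at least two active pipelines, and each group synchronizes that stage.

Let $W_t^j$ be the $N\times N$ matrix that averages within the groups of stage $j$ and fixes all other entries. A schedule is *lockstep* if every pipeline is active in every tick. In this notation, the connectivity condition of [1] reads as follows.

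**Assumption 1 (Sync-graph connectivity).** *For each stage, the groups formed in any $P$ consecutive ticks connect all $N$ pipelines.*

**Linear Optimizers.** A *linear optimizer* keeps a state $s^l\in\mathbb R^r$ for each coordinate $l$, where $r$ is any finite number. Its parameters $y$ and its step are

$$y^l=c^\top s^l,\qquad s^l\leftarrow As^l+b\,\partial_lf(y).$$

It starts at a point $w$ with $s^l=w^l\iota$, where $c^\top\iota=1$. The coefficients may depend on $\mu$ and $L$, but not on time, $N$ or the schedule.

We require only that it solves one scalar problem: from the zero state on $\frac\mu2(y-1)^2$, its state converges to some $u$ with $c^\top u=1$. The class contains gradient descent, heavy ball, Nesterov's method with constant momentum, and methods with any number of momentum buffers.

**Synchronization Rules.** A *linear rule* replaces each member's state in the synchronized stage by

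$$s^l\leftarrow R_0s^l+R\bar s^l,$$

where $\bar s^l$ is the group mean and $R_0,R$ are fixed matrices. Its *strength* is

$$\theta=c^\top Ru.$$

Thus a worker at rest at $0$, meeting partners that have settled elsewhere, moves its parameters a fraction $\theta$ of the way to the group mean. Parameter averaging has strength one, whether the other buffers are kept, averaged or reset.

### 3.2 A Running Example

Take two pipelines, two scalar stages, and the convex loss $\frac L4(y^1+y^2)^2$. Each pipeline runs Nesterov's method:

$$y=x+\beta v,\qquad x^+=y-\nabla f(y)/L,\qquad v^+=x^+-x.$$

Each stage averages both $x$ and $v$ every $P\ge3$ ticks, and stage 2 does so one tick after stage 1.

The difference between the pipelines evolves linearly. Along the direction $(1,1)$, a step acts by $T_+(x,v)=(0,-x)$, so $T_+^2=0$. Along $(1,-1)$, it acts by $T_-(x,v)=(x+\beta v,\beta v)$. Hence $k$ steps carry a difference in one stage to the other stage by the map $\frac12(T_+^k-T_-^k)$.

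Just after stage 1 synchronizes, only stage 2 differs. One period applies $\frac14T_-^{P-1}(T_--T_+)$ to that difference. Since $(T_--T_+)(x,v)=(y,y)$, the parameter gap is multiplied by

$$(1+\beta+\dots+\beta^P)/4.$$

For $\beta=0.9$ and $P=10$, this factor exceeds $1.7$. By continuity of eigenvalues, the growth persists after adding $\frac\mu2|y|^2$ with small $\mu$. If the two stages synchronize in the same tick, the gap vanishes instead.

### 3.3 The Speed Limit

The example concerns one optimizer and one rule. A single piecewise quadratic loss handles all of them. It has three stages with one coordinate each:

$$f_\star(y)=\frac\mu2|y|^2+\frac{L-\mu}{34}\big[(n_1^\top y)_+^2+(n_2^\top y)_+^2\big],\qquad n_1=(1,1,1),\quad n_2=-(1,2,3).\tag{2}$$

It is $\mu$-strongly convex, and it is $L$-smooth because $|n_1|^2+|n_2|^2=17$.

An optimizer and a rule have *uniform rate* $\rho\in(0,1)$ on $f$ if there is a constant $C$ such that, with exact gradients,

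$$\max_i|y_{i,t}|_\infty\le C\,2^N\rho^t$$

for all $N$ and $t$, all lockstep schedules, and all starting points with $|w_i|_\infty\le1$. Allowing the factor $2^N$ strengthens the lower bound. Our upper bounds need only $\sqrt N$. All proofs are in the appendices.

**Theorem 1 (Speed limit).**

*(a) If a linear optimizer and a linear rule of strength $\theta$ have uniform rate $\rho$ on $f_\star$, then*

$$\frac1{1-\rho}\ \ge\ \frac{|\theta|(\kappa-1)}{340}.$$

*(b) For every $\theta\in[1/(1+\sqrt\kappa),1]$, some linear optimizer and linear rule of strength $\theta$ have a uniform rate with*

$$\frac1{1-\rho}\ \le\ 2+2\theta(\kappa-1)$$

*on every $\mu$-strongly convex, $L$-smooth loss and for every partition into stages.*

*(c) If schedules must give all stages the same groups, then strength one admits $1/(1-\rho)\le2\sqrt\kappa$ on every such loss.*

Parts (a) and (c) isolate the cost of per-stage groups. With ordinary averaging, they remove the entire worst-case benefit of acceleration, however much memory the optimizer has.

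### 3.4 Divergence under Sync-graph Enforcement

Theorem 1(a) uses large clusters, unequal starting points and schedules that need not be connected. For parameter averaging, stragglers make all three unnecessary.

A *free run* is the trajectory of one pipeline with exact gradients and no synchronization. Its *peak* is $\sup_{t\ge0}|y_t|_\infty$. An optimizer has *halving time* $T$ if, from every state, the peak is finite and $\sup_{t\ge T}|y_t|_\infty$ is at most half of it.

A *parameter-averaging rule* sets the members' parameters in the synchronized stage to their mean. It may change the rest of their state in that stage arbitrarily, even nonlinearly.

**Theorem 2 (Fast optimizers diverge).** *Suppose a linear optimizer has halving time $T\le(\kappa-1)/1200$ on $f_\star$, and use any parameter-averaging rule. Let $H=T\lceil\log_2(120T)\rceil$. Start three pipelines at the common point $(1,0,0)$, with exact gradients. There is a schedule such that:*

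1. *every pipeline is active at least once in any $H$ consecutive ticks;*
2. *Assumption 1 holds with $P=7H$, and any seven consecutive groups of a stage connect all three pipelines;*
3. *$\max_i|y_{i,nH}|_\infty\ge2^n$ for every $n\ge1$.*

Nesterov's method with its standard tuning has $T=O(\sqrt\kappa\log\kappa)$, as shown in Appendix B.2. The theorem therefore applies to it for all large $\kappa$. This does not contradict the guarantee in [1], which concerns SGD without momentum.

## 4 TARGETSYNC DESIGN

### 4.1 Workflow

Each worker keeps an iterate $x$ and a *target* $z$. Choose $0<\gamma\le1/L$ and $1\le a\le1/\sqrt{\gamma\mu}$, and set

$$\eta=a\gamma,\qquad\lambda=\mu\eta,\qquad\theta=\frac{1-\lambda}{a-\lambda}.\tag{3}$$

Then $\lambda<1$, $a\lambda\le1$ and $\theta\le1/a$.

**Algorithm 1** TargetSync on worker $(j,i)$

```
1: x ← z ← stage j of the starting point of pipeline i
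2: for each tick in which pipeline i is active do
3:     Step A: Local computation
4:     y ← (1−θ)x + θz
5:     g ← stage j of the stochastic gradient at the pipeline's parameters y
6:     x ← y − γg
7:     z ← (1−λ)z + λy − ηg
8:     Step B: Target synchronization
9:     if the scheduler assigns a group, replace z by its group mean
10: end for
```

**Step A: Local Computation.** This is Nesterov's step. Its progress is measured by

$$V(x,z)=\eta aF(x)+\tfrac12|z|^2.\tag{4}$$

**Step B: Target Synchronization.** The first term of (4) couples the stages, so we leave $x$ untouched. The second term is a sum over stages, so averaging $z$ in any groups cannot increase its total. Each worker communicates one vector of its stage's size, as in parameter averaging.

This is a linear optimizer with state $(x,z)$, $c=(1-\theta,\theta)$ and $u=\iota=(1,1)$. The rule has $R_0=\operatorname{diag}(1,0)$ and $R=\operatorname{diag}(0,1)$, so its strength is the $\theta$ in (3).

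### 4.2 Convergence Guarantee

**Assumption 2 (Noise and stragglers).** *Given the past, the stochastic gradients of the active pipelines are independent, are unbiased for $\nabla f$, and have variance at most $\sigma^2$. The schedule is fixed independently of the samples. Every pipeline is active at least once in any $B$ consecutive ticks.*

The *mixing time* $\tau$ is the least positive integer such that

$$\big\|W^j_{t+\tau-1}\cdots W^j_t-\mathbf 1\mathbf 1^\top/N\big\|_2\le\tfrac12\quad\text{for all }j,t,$$

with $\tau=\infty$ if there is none. Assumption 1 implies $\tau=O(N^3P)$. Indeed, for doubly stochastic matrices with positive diagonals and nonzero entries at least $1/N$, each connected window shrinks the variance by a factor of $1-1/(2N^3)$ [21].

**Theorem 3 (Convergence of TargetSync).** *Let $f$ be $\mu$-strongly convex and $L$-smooth, and let Assumption 2 hold. For $0<\lambda\le1/\sqrt\kappa$, run Algorithm 1 with $a=1/\lambda$ and $\gamma=\lambda^2/\mu$. Let $F_0$ be the mean excess loss of the starting points. Then, for an absolute constant $C$ and every $K$,*

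$$\frac1N\sum_i\mathbb EF(x_{i,K})\le\underbrace{2(1-\lambda)^{\lfloor K/B\rfloor}F_0}_{\text{optimization error}}+\underbrace{\frac{B\lambda\sigma^2}{\mu}\min\Big\{1,\ C\Big(\frac1N+\kappa\lambda^2\tau^2\Big)\Big\}}_{\text{noise error}}.$$

For $B=1$ and $\sigma>0$, choosing

$$\lambda=\min\big\{\kappa^{-1/2},\ K^{-1}\ln(e+\mu F_0NK/\sigma^2)\big\}$$

gives (1). Up to logarithms, the noise error falls below the single-pipeline bound once $K\gtrsim\tau\sqrt\kappa$, and shows linear speedup once $K\gtrsim\tau\sqrt{\kappa N}$.

The optimization error does not involve the groups. A scheduler may therefore suspend connectivity enforcement, as SDPipe does to prevent deadlock, without losing the accelerated rate. Only the reduction of noise is at stake.

## 5 CONCLUSIONS

For linear time-invariant methods on smooth, strongly convex losses, per-stage synchronization imposes a tight trade-off between the strength of averaging and the uniform rate of convergence. Ordinary averaging rules out acceleration, and sync-graph connectivity alone does not prevent divergence. Averaging Nesterov's target retains both acceleration and linear speedup. It remains open to extend the lower bound to nonlinear or time-varying optimizers, and the upper bound to stale gradients.

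## REFERENCES

[1] X. Miao, Y. Shi, Z. Yang, B. Cui, and Z. Jia. 2023. SDPipe: A Semi-Decentralized Framework for Heterogeneity-aware Pipeline-parallel Training. *PVLDB* 16(9).

[2] S. Lee, A. K. Sahu, C. He, and S. Avestimehr. 2023. Partial Model Averaging in Federated Learning: Performance Guarantees and Benefits. *Neurocomputing*.

[3] A. Douillard et al. 2025. Streaming DiLoCo with Overlapping Communication: Towards a Distributed Free Lunch. arXiv:2501.18512.

[4] A. Douillard et al. 2026. Decoupled DiLoCo for Resilient Distributed Pre-training. arXiv:2604.21428.

[5] S. Biswas et al. 2026. Mosaic Learning: A Framework for Decentralized Learning with Model Fragmentation. arXiv:2602.04352.

[6] H. Yu, R. Jin, and S. Yang. 2019. On the Linear Speedup Analysis of Communication Efficient Momentum SGD for Distributed Non-Convex Optimization. In *ICML*.

[7] H. Yuan and T. Ma. 2020. Federated Accelerated Stochastic Gradient Descent. In *NeurIPS*.

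[8] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro. 2021. The Min-Max Complexity of Distributed Stochastic Convex Optimization with Intermittent Communication. In *COLT*.

[9] O. Eisen, R. Dorfman, and K. Y. Levy. 2025. Enhancing Parallelism in Decentralized Stochastic Convex Optimization. In *ICML*.

[10] N. Kluger, A. Attia, and T. Koren. 2026. Near-Optimal Decentralized Stochastic Convex Optimization over Networks. arXiv:2606.04757.

[11] Y. Nesterov. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

[12] A. Auslender and M. Teboulle. 2006. Interior Gradient and Proximal Methods for Convex and Conic Optimization. *SIAM J. Optim.* 16(3).

[13] J. Duchi, A. Agarwal, and M. Wainwright. 2012. Dual Averaging for Distributed Optimization: Convergence Analysis and Network Scaling. *IEEE Trans. Autom. Control* 57(3).

[14] H. Mania et al. 2017. Perturbed Iterate Analysis for Asynchronous Stochastic Optimization. *SIAM J. Optim.* 27(4).

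[15] J. Duchi, A. Agarwal, M. Johansson, and M. Jordan. 2012. Ergodic Mirror Descent. *SIAM J. Optim.* 22(4).

[16] O. Devolder, F. Glineur, and Y. Nesterov. 2014. First-order Methods of Smooth Convex Optimization with Inexact Oracle. *Math. Program.* 146.

[17] A. Attia and T. Koren. 2021. Algorithmic Instabilities of Accelerated Gradient Descent. In *NeurIPS*.

[18] L. Lessard, B. Recht, and A. Packard. 2016. Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints. *SIAM J. Optim.* 26(1).

[19] L. Lessard and P. Seiler. 2019. Direct Synthesis of Iterative Algorithms with Bounds on Achievable Worst-Case Convergence Rate. arXiv:1904.09046.

[20] M. Seron, J. Braslavsky, and G. Goodwin. 1997. *Fundamental Limitations in Filtering and Control*. Springer.

[21] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. Tsitsiklis. 2009. On Distributed Averaging Algorithms and Quantization Effects. *IEEE Trans. Autom. Control* 54(11).

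## A PROOFS OF THE LOWER BOUNDS

Throughout this appendix the loss is $f_\star$. The zero state is a fixed point of the optimizer, since $\nabla f_\star(0)=0$.

### A.1 Transfer between Stages

The following lemma shows that a disturbance in one stage forces a response of order $\kappa$, summed over time, in another stage.

**Lemma 1.** *Let $(s_t,y_t)$ and $(s'_t,y'_t)$ be free runs of a linear optimizer whose parameters are absolutely summable. Suppose their initial states agree outside stage $j$. Put*

$$\Delta_m=\sum_{t\ge0}\big[(n_m^\top y'_t)_+-(n_m^\top y_t)_+\big],\qquad m=1,2.$$

*Then there are a stage $l\ne j$ and a number $\zeta$ such that*

$$\sum_{t\ge1}(s_t'^{\,l}-s_t^l)=\zeta u,\qquad|\zeta|\ge\frac{\kappa-1}{85}\max\{|\Delta_1|,|\Delta_2|\}.$$

*Proof.* Let $\Phi=A+\mu bc^\top$. On $\frac\mu2(y-1)^2$, the state after $t$ steps from zero is $-\mu\sum_{k<t}\Phi^kb$. Hence

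$$\sum_{k\ge0}\Phi^kb=-u/\mu.$$

The terms tend to zero, so by the Jordan form they decay geometrically. The series therefore converges absolutely.

Write $\partial_lf_\star(y)=\mu y^l+k^l(y)$, where

$$k^l(y)=\frac{L-\mu}{17}\big[(n_1^\top y)_+-l\,(n_2^\top y)_+\big].$$

A step is then $s^l\leftarrow\Phi s^l+b\,k^l(y)$. For $l\ne j$ the initial states agree, so

$$s_t'^{\,l}-s_t^l=\sum_{v<t}\Phi^{t-1-v}b\,\big[k^l(y'_v)-k^l(y_v)\big].$$

Summing this absolutely convergent convolution gives

$$\sum_{t\ge1}(s_t'^{\,l}-s_t^l)=-\frac{\kappa-1}{17}\,E_l\,u,\qquad E_l=\Delta_1-l\Delta_2.$$

Let $l<l'$ be the two stages other than $j$. Then

$$\Delta_1=\frac{l'E_l-lE_{l'}}{l'-l},\qquad\Delta_2=\frac{E_l-E_{l'}}{l'-l}.$$

Both have absolute value at most $5\max\{|E_l|,|E_{l'}|\}$. Choose the stage attaining this maximum. ∎

### A.2 Proof of Theorem 1(a)

Assume $\theta\ne0$ and put

$$G=(1-\rho)|\theta|(\kappa-1)/170.$$

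Start pipeline 1 at $(1,0,0)$ and all others at $0$. We build a lockstep schedule that passes the error from each pipeline to the next.

Say that pipeline $n$ *carries amplitude $\alpha>0$* at time $t$ if the following hold:

- its state is zero outside one stage $j$;
- its parameter in that stage has absolute value $\alpha$;
- all pipelines with larger index have zero state.

Pipeline 1 carries amplitude 1 at time 0.

Suppose pipeline $n<N$ carries amplitude $\alpha$ at time $t$. Continuing with no further groups is a lockstep schedule. The uniform rate therefore makes its free run $(s'_m,y'_m)$ summable. Apply Lemma 1 to this run and the zero run.

All terms in $\Delta_1$ and $\Delta_2$ are nonnegative. If $y_0'^{\,j}=\alpha$, then $n_1^\top y'_0=\alpha$. If $y_0'^{\,j}=-\alpha$, then $n_2^\top y'_0=j\alpha$. Thus $\max\{\Delta_1,\Delta_2\}\ge\alpha$. For the stage $l$ given by the lemma, the numbers $q_m=c^\top Rs_m'^{\,l}$ satisfy

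$$\sum_{m\ge1}|q_m|\ge|\theta\zeta|\ge\frac{|\theta|(\kappa-1)\alpha}{85}.$$

Since $\sum_{m\ge1}(1-\rho)\rho^m<1$, some $m\ge1$ has $|q_m|\ge2G\rho^m\alpha$.

Run $m$ ticks. In the last one, group pipelines $n$ and $n+1$ at stage $l$, and form no other groups. Pipeline $n+1$ now has state $\frac12Rs_m'^{\,l}$ in stage $l$ and zero elsewhere. It carries amplitude $|q_m|/2\ge G\rho^m\alpha$ at time $t+m$.

By induction, pipeline $N$ carries amplitude at least $G^{N-1}\rho^t$ at some time $t$. The uniform rate gives $G^{N-1}\le C2^N$ for every $N$. Hence $G\le2$, which is the claim. ∎

### A.3 Proof of Theorem 2

Let $\varepsilon=1/(120T)$. By repeated halving, a free run with peak $D>0$ has three properties:

- its peak is attained before step $T$;
- $\sum_t|y_t|_\infty\le2TD$;
- after $H$ steps, its remaining peak is at most $\varepsilon D$.

Call the three pipelines *primed at level $D$* if the largest peak of their free runs is $D$, while all their current parameters have maximum norm strictly below $D$.

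**Start.** Apply Lemma 1 to the initial state and the zero state. Here $\Delta_1\ge1$. Since $c^\top u=1$, the common peak $D$ satisfies $2TD\ge(\kappa-1)/85$. Hence $D\ge7$, and the pipelines are primed.

**One Cycle.** Suppose they are primed at level $D$. Choose a *leader* whose free run attains $D$ at step $m$. Then $1\le m<T$.

During the next $H$ ticks, the other two pipelines are always active. The leader is active in the first $m-1$ ticks and in the last tick. No groups form before the last tick. Just before its synchronization, the leader has $|y|_\infty=|y^j|=D$ for some stage $j$, and the other two have peak at most $\varepsilon D$.

Choose either of those two as the *receiver*. Stage $j$ pairs the leader with the receiver. The other two stages pair the leader with the third pipeline.

The receiver's state changes only in stage $j$. Let $y_t$ and $y'_t$ be its free runs from before and after this change. We have $|y_0'^{\,j}|\ge(1-\varepsilon)D/2$, and the other coordinates of $y'_0$ have absolute value at most $\varepsilon D$. Take $k=1$ if $y_0'^{\,j}>0$ and $k=2$ otherwise. Then

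$$n_k^\top y'_0\ge\tfrac12(1-\varepsilon)D-5\varepsilon D\ge0.4D,$$

while

$$\sum_t(n_k^\top y_t)_+\le6\cdot2T\varepsilon D=0.1D.$$

So $\Delta_k\ge0.3D$. If $D'$ is the receiver's new peak, Lemma 1 gives

$$2T(D'+\varepsilon D)\ge\frac{0.3(\kappa-1)D}{85}\ge4.2\,TD.$$

Therefore $D'\ge2D$. After averaging, all parameters still have maximum norm at most $D$. The pipelines are thus primed at level at least $2D$.

Repeat this cycle forever. Cycle $n$ starts at level at least $7\cdot2^{n-1}$, and it ends with a receiver parameter of absolute value at least $0.49$ times that level. This proves claim 3. Claim 1 holds because all pipelines are active in the last tick of each cycle.

**Connectivity.** In each cycle, every stage forms one pair containing the leader. The choice of receiver lets us decide which of the two possible pairs any one prescribed stage gets. In cycles numbered $2j$ modulo 6, use this choice to give stage $j$ a different pair from the preceding cycle. Two different pairs connect three vertices. Any seven consecutive cycles contain such a succession for every stage, which proves claim 2. ∎

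## B PROOFS OF THE UPPER BOUNDS

We stack the $N$ pipelines' vectors. Let $\mathcal W_t$ apply $W_t^j$ to stage $j$, and let $J$ replace every pipeline's vector by the overall mean. Both are orthogonal projections, and $\mathcal W_tJ=J\mathcal W_t=J$. A prime now denotes a value after Step A and before Step B.

### B.1 Two Lemmas

By (3),

$$(1-\lambda)z+\lambda y=y+(a-1)(y-x).\tag{5}$$

It follows that Step A satisfies

$$x'=(1-1/a)\,x+z'/a.\tag{6}$$

The first lemma is the standard potential inequality for Nesterov's method.

**Lemma 2.** *Let $h=\nabla f(y)$ and $z^\circ=(1-\lambda)z+\lambda y-\eta h$. Conditionally on the state before Step A,*

$$\eta a\,\mathbb EF(x')+\tfrac12|z^\circ|^2\le(1-\lambda)V(x,z)-\tfrac{\lambda(1-\lambda)}2|z-y|^2+\tfrac{\gamma L}2\eta^2\sigma^2.$$

*In particular, $\mathbb EV(x',z')\le(1-\lambda)V(x,z)+\eta^2\sigma^2$.*

*Proof.* Smoothness, $\gamma L\le1$ and $\eta=a\gamma$ give

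$$\eta a\,\mathbb EF(x')\le\eta aF(y)-\tfrac12\eta^2|h|^2+\tfrac{\gamma L}2\eta^2\sigma^2.$$

Let $w=(1-\lambda)z+\lambda y$. Then

$$\tfrac12|z^\circ|^2=\tfrac{1-\lambda}2|z|^2+\tfrac\lambda2|y|^2-\tfrac{\lambda(1-\lambda)}2|z-y|^2-\eta\langle h,w\rangle+\tfrac12\eta^2|h|^2.$$

By (5), strong convexity and convexity,

$$\langle h,w\rangle\ge F(y)+\tfrac\mu2|y|^2+(a-1)\big(F(y)-F(x)\big).$$

Combining these relations cancels the terms in $F(y)$, $|y|^2$ and $|h|^2$. The coefficient of $F(x)$ is $\eta(a-1)$, which is at most $(1-\lambda)\eta a$ because $a\lambda\le1$. The last claim follows from $\mathbb E|z'|^2\le|z^\circ|^2+\eta^2\sigma^2$. ∎

The second lemma shows that error cannot avoid contraction by moving among stages and stragglers.

**Lemma 3.** *Fix a schedule in which every pipeline is active in any $B$ consecutive ticks. Let $x_t,w_t,w'_t$ be stacked random vectors with $w_{t+1}=\mathcal W_tw'_t$, and put $v_{i,t}=\mathbb EV(x_{i,t},w_{i,t})$. Suppose*

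$$\mathbb EV(x_{i,t+1},w'_{i,t})\le(1-\lambda\mathbf 1[i\in\mathcal A_t])\,v_{i,t}+e_{i,t},$$

*where $e_{i,t}\ge0$ and $\sum_ie_{i,t}\le E$ for every $t$. Then*

$$\sum_iv_{i,K}\le(1-\lambda)^{\lfloor K/B\rfloor}\sum_iv_{i,0}+BE/\lambda.$$

*Proof.* Fix $t$. Split $p_i=\mathbb EV(x_{i,t+1},w'_{i,t})$ into its loss term $p_i^0$ and its stage terms $p_i^j=\frac12\mathbb E|w_{i,t}'^{\,j}|^2$. With $W_t^0=I$, Jensen's inequality gives

$$v_{i,t+1}\le\sum_k\sum_{j=0}^MW_t^j(i,k)\,p_k^j=\sum_kQ_t(i,k)\,p_k.$$

Here column $k$ of $Q_t$ is the convex combination of the $k$-th columns of the $W_t^j$ with weights $p_k^j/p_k$. If $p_k=0$, take the $k$-th unit vector. Thus $Q_t$ is column-stochastic and fixes the unit vector of every inactive pipeline.

Let $D_t$ be diagonal with entries $1-\lambda\mathbf 1[i\in\mathcal A_t]$. Entrywise,

$$v_{t+1}\le Q_tD_tv_t+Q_te_t.$$

Under successive maps $Q_tD_t$, the $i$-th unit vector is unchanged until pipeline $i$ is first active. Its total mass then becomes $1-\lambda$ and never increases. Any product of $B$ consecutive maps therefore has $\ell_1$ operator norm at most $1-\lambda$. Unroll the recursion and use $\sum_{k\ge0}(1-\lambda)^{\lfloor k/B\rfloor}=B/\lambda$. ∎

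### B.2 Proof of Theorem 1(b) and (c)

Take $\gamma=1/L$. Then

$$\lambda=\frac a\kappa,\qquad\theta=\frac{\kappa-a}{a(\kappa-1)},\qquad\frac1\lambda=1+\theta(\kappa-1).$$

As $a$ ranges over $[1,\sqrt\kappa]$, the strength covers $[1/(1+\sqrt\kappa),1]$.

Apply Lemmas 2 and 3 with $w=z$, $\sigma=0$ and $B=1$. The total potential at time $t$ is at most $(1-\lambda)^t$ times its initial value. By strong convexity, $|y|^2$ is at most a constant times $V(x,z)$. We obtain the uniform rate $\rho=\sqrt{1-\lambda}$, for which $1/(1-\rho)\le2/\lambda$. This proves (b).

For (c), take $a=\sqrt\kappa$ and average both $x$ and $z$, a rule of strength one. When all stages use the same groups, convexity of $V$ shows that averaging cannot increase the total potential. Lemma 2 then gives $\rho=\sqrt{1-1/\sqrt\kappa}$. ∎

**Halving Time of Nesterov's Method.** Keep $\gamma=1/L$ and $a=\sqrt\kappa$, so that $V=F(x)/\mu+\frac12|z|^2\ge\frac12|y|^2$. By Lemma 2, a free run on $f_\star$ has a finite peak $D$. A gradient step gives $|x_1|\le|y_0|$, and

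$$z_1=x_1+(1+\sqrt\kappa)(y_1-x_1).$$

Hence $V(x_1,z_1)=O(\kappa D^2)$. Lemma 2 now gives $|y_t|\le D/2$ for all $t\ge T$, with $T=O(\sqrt\kappa\log\kappa)$ for $\kappa\ge2$.

### B.3 Proof of Theorem 3

For the stated parameters,

$$\eta=\lambda/\mu,\qquad\mu V(x,z)=F(x)+\tfrac\mu2|z|^2.$$

In particular, $\mu V\le2F$ at the starting points. If Lemma 3 applies with $w_0=z_0$ and $E=\chi N\eta^2\sigma^2$, it yields

$$\frac1N\sum_i\mathbb EF(x_{i,K})\le2(1-\lambda)^{\lfloor K/B\rfloor}F_0+\chi\,\frac{B\lambda\sigma^2}\mu.\tag{7}$$

Lemma 2 gives $\chi=1$, with $w=z$.

Put $\omega=\sqrt{\gamma L}=\lambda\sqrt\kappa\ge\lambda$. It remains to obtain $\chi=O(1/N+\omega^2\tau^2)$. We may assume $\omega\tau\le1/16$, since otherwise $\chi=1$ suffices. For a stacked random vector $X$, write $\|X\|^2=\mathbb E\sum_i|X_i|^2$.

**Step 1: Separating the Unmixed Noise.** For an active pipeline, let $\xi_{i,t}$ be its gradient noise and put

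$$G_{i,t}=\nabla f(y_{i,t})+\mu(z_{i,t}-y_{i,t}).$$

Both are zero for inactive pipelines. Then $z'_t=z_t-\eta G_t-\eta\xi_t$. The $\xi_t$ are martingale differences with $\|\xi_t\|^2\le N\sigma^2$ and $\|J\xi_t\|^2\le\sigma^2$.

Define

$$\delta_0=0,\qquad\delta_{t+1}=\mathcal W_t\big(\delta_t-\eta(I-J)\xi_t\big),\qquad w_t=z_t-\delta_t.$$

Then

$$w_{t+1}=\mathcal W_tw'_t,\qquad w'_t=w_t-\eta G_t-\eta J\xi_t.\tag{8}$$

Write $\delta_t=\sum_{m\ge0}\delta_t^{(m)}$, where $\delta_t^{(m)}$ collects the noise from ticks $v\ge0$ with $t-(m+1)\tau\le v<t-m\tau$. This noise has passed through at least $m\tau$ averaging operators. Orthogonality of martingale differences gives

$$\|\delta_t^{(m)}\|\le2^{-m}\eta\sigma\sqrt{N\tau},\qquad\|\delta_t\|^2\le\tfrac43N\tau\eta^2\sigma^2.\tag{9}$$

**Step 2: Progress of the Perturbed Potential.** Consider an active pipeline and drop the indices. By (8), conditionally on the past,

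$$\mathbb E|w'|^2\le|z^\circ-\delta|^2+\eta^2\sigma^2/N.$$

We combine this with Lemma 2 and the relations

$$\begin{aligned}
\tfrac12|z^\circ-\delta|^2&=\tfrac12|z^\circ|^2-\langle z^\circ,\delta\rangle+\tfrac12|\delta|^2,\\
\tfrac12|z|^2&=\tfrac12|w|^2+\langle z,\delta\rangle-\tfrac12|\delta|^2,\\
|z-y|^2&\ge|\delta|^2+2\langle w-y,\delta\rangle,\\
(1-\lambda)z-z^\circ&=\eta\nabla f(y)-\lambda y.
\end{aligned}$$

The result is

$$\mathbb EV(x',w')\le(1-\lambda)V(x,w)+\langle U,\delta\rangle+\tfrac{\lambda^2}2|\delta|^2+\tfrac12\eta^2\sigma^2\big(\omega^2+\tfrac1N\big),\tag{10}$$

where, for any pipeline,

$$U=\eta\nabla f(y)-\lambda^2y-\lambda(1-\lambda)w.$$

For an inactive pipeline, the expected potential grows by at most $\eta^2\sigma^2/(2N)$.

By (9) and $\lambda\le\omega$, all error terms other than $\langle U,\delta\rangle$ sum in expectation to $O(N\eta^2\sigma^2(1/N+\omega^2\tau^2))$. It therefore suffices to prove

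$$\sum_i\big|\mathbb E\langle U_{i,t},\delta_{i,t}\rangle\big|=O\Big(N\eta^2\sigma^2\big(\tfrac1N+\omega^2\tau^2\big)\Big).\tag{11}$$

**Step 3: Sensitivity to Recent Noise.** Fix $1\le k\le t$. Run a second copy of the process from the same state $(x,z,\delta)$ at time $t-k$, on the same schedule, with all subsequent noise set to zero. Let $\hat U^{(k)}$ be its value of $U_t$. This value depends only on noise from before tick $t-k$.

Write $\Delta$ for the difference between the two copies, and let index $l$ refer to time $t-k+l$. Put $p_0=0$, and let $p_l=\|\Delta z'\|$ in the tick ending at index $l$. Then $\|\Delta z_l\|\le p_l$. By (6),

$$\|\Delta x_l\|\le(p_1+\dots+p_l)/a.$$

Since $\theta\le1/a$ and $\eta L/a=\omega^2$,

$$\eta L\|\Delta y_l\|\le r_l:=2\omega^2(p_1+\dots+p_l).$$

The map $y\mapsto\nabla f(y)-\mu y$ is $L$-Lipschitz, so $\eta\|\Delta G_l\|\le r_l+\omega p_l$.

Let $S=\eta\sigma\sqrt{Nk}$. We unroll the recursions for $z$ and $w$, using orthogonality for the noise and the triangle inequality for $\Delta G$. For $n\le k$,

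$$p_n\le S+\sum_{l<n}(r_l+\omega p_l),\qquad\|\Delta w_k\|\le\eta\sigma\sqrt k+\sum_{l<k}(r_l+\omega p_l).\tag{12}$$

Let $\nu=1+4\omega\le2$. We claim that $p_n\le2S\nu^n$. If this holds for all indices below $n$, then for $l<n$,

$$r_l\le4\omega^2S\,\frac{\nu^{l+1}}{4\omega}\le2\omega S\nu^l,\qquad r_l+\omega p_l\le4\omega S\nu^l.$$

Now (12) gives $p_n\le S+S\nu^n\le2S\nu^n$, proving the claim.

Since $\lambda^2\le\eta\mu$, the map $y\mapsto\eta\nabla f(y)-\lambda^2y$ is $\eta L$-Lipschitz. We also have $r_k\le4\omega^2kS\nu^k$. Together with (12), these facts give

$$\|U_t-\hat U^{(k)}\|\le r_k+\omega\|\Delta w_k\|\le8\omega^2kS\nu^k+\omega\eta\sigma\sqrt k.\tag{13}$$

**Step 4: Summing the Correlations.** For each nonempty block $\delta_t^{(m)}$, take $k_m=\min\{t,(m+1)\tau\}$. That block is a deterministic linear function of the noise from tick $t-k_m$ onward. Hence

$$\mathbb E\langle\hat U_i^{(k_m)},\delta_{i,t}^{(m)}\rangle=0\quad\text{for every }i.$$

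Moreover, $\nu^{k_m}\le e^{(m+1)/4}$ because $\omega\tau\le1/16$. By Cauchy–Schwarz, (9) and (13),

$$\begin{aligned}
\sum_i\big|\mathbb E\langle U_{i,t},\delta_{i,t}\rangle\big|
&\le\sum_m\|U_t-\hat U^{(k_m)}\|\,\|\delta_t^{(m)}\|\\
&\le N\eta^2\sigma^2\sum_{m\ge0}2^{-m}\Big[8\omega^2\tau^2(m+1)^{3/2}e^{(m+1)/4}+\frac{\omega\tau}{\sqrt N}\sqrt{m+1}\Big].
\end{aligned}$$

The series converges because $e^{1/4}<2$. Finally, $\omega\tau/\sqrt N\le\frac12(\omega^2\tau^2+1/N)$. This proves (11).

Lemma 3 thus gives (7) with $\chi=O(1/N+\kappa\lambda^2\tau^2)$. Taking the better of this bound and the bound with $\chi=1$ proves the theorem. ∎
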